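# A short pathwise convergence proof for the single-projection proximal algorithm with a square-integrable Lipschitz modulus

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dilshad, Al-Dayel, Nwawuru and Agarwal introduced an adaptive golden ratio method for monotone stochastic mixed variational inequalities. They stated that it converges almost surely when the oracle has Lipschitz samples and bounded variance and the reciprocal batch sizes are summable. We give a short pathwise analysis. Under their assumptions, almost surely either the stepsizes tend to zero or the iterates converge to a solution. The first alternative has probability zero if the random Lipschitz modulus is square integrable. This includes the bounded modulus that the original proof uses implicitly. The proof needs one energy inequality, summation by parts, and the convergence of $L^2$-bounded martingales. A counterexample shows that the printed statement, which puts no moment condition on the modulus, is false. For a square-integrable modulus, the same energy inequality gives an $R$-linear rate under strong monotonicity and geometric batch growth.

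**Keywords:** golden ratio algorithm; mixed variational inequality; adaptive stepsize; almost sure convergence; summation by parts

**Mathematics Subject Classification:** 65K15, 90C15, 90C33

## 1. Introduction

In stochastic optimization one minimizes an expected cost that can only be sampled, often together with a nonsmooth convex regularizer $g$. For a smooth convex cost, the optimality condition is a stochastic mixed variational inequality: find $x\in X$ such that

$$\langle T(x),y-x\rangle+g(y)-g(x)\ge 0\quad\forall y\in X,\qquad T(x):=\mathbb E[T(x,\xi)].\tag{1.1}$$

Here $X\subset\mathbb R^n$ is nonempty, closed and convex, and $T$ is monotone. The model also covers convex–concave saddle point problems.

Jiang and Xu [1] applied stochastic approximation to variational inequalities. Growing minibatches allow stepsizes that stay away from zero, as in the extragradient methods of Iusem et al. [2, 3] and the forward–backward–forward method of Boţ et al. [4]. For deterministic problems, Malitsky's golden ratio algorithm [5] needs one proximal step per iteration. Its parameter range was enlarged in [6, 7], and Yang and Lin [8] gave a stochastic version with constant stepsize. Explicit stepsizes that eventually increase to a positive limit were developed in [9] for gradient descent and in [10] for mixed variational inequalities.

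Dilshad et al. [11] combined these ingredients in the single-projection proximal algorithm (SiPPA). Their main result [11, Theorem 1] asserts almost sure convergence to a solution of (1.1). We know of no other proof of it.

**Motivation and contributions:** The usual proof of such a theorem takes conditional expectations in a descent inequality, applies the Robbins–Siegmund lemma [12], and finishes with a stochastic quasi-Fejér theorem [13]; see, e.g., [4]. For SiPPA this route has two obstacles. The stepsize is correlated with the current noise. Moreover, descent is established only after the last reduction of the stepsize, and that time is not a stopping time. We avoid both by fixing a sample path first.

One hypothesis needs attention. Lemma 3 of [11] treats $\min\{a_1/\mathcal L(\xi),\lambda_0\}$, where $\mathcal L(\xi)$ is the random Lipschitz modulus, as a positive constant. This amounts to taking $\mathcal L$ bounded, although the listed assumptions only make it measurable. Our results are as follows.

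i) Under the listed assumptions alone, the iterates converge to a solution on almost every path on which the stepsizes do not tend to zero (Theorem 1(i)).

ii) If also $\mathbb E[\mathcal L(\xi)^2]<\infty$, in particular if $\mathcal L$ is bounded, they converge to a solution almost surely (Theorem 1(ii)). This holds for all parameters and batch sizes allowed in [11].

iii) Without any further condition on $\mathcal L$, almost sure convergence to a solution is false (Example 1).

iv) Under the assumptions of ii), strong monotonicity and geometric batch growth give an $R$-linear rate (Theorem 2). The rate asserted in [11, Theorem 2] can fail for polynomial batch growth (Example 2).

The algebra behind our energy inequality is Malitsky's [5], and the eventual monotonicity of such stepsizes is the idea of [9, 10]. Weighting squared distances by reciprocal stepsizes is familiar from online learning [14]. Pathwise treatment of noise goes back at least to Kushner and Clark [15], and rescaling noise by a running bound on the iterates appears in Tsitsiklis [16]. The simplification comes from combining these devices.

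**Organization:** Section 2 lists the two standard facts we use. Section 3 states the assumptions and the algorithm. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 the conclusions.

## 2. Preliminary

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\delta_X$ for the indicator function of $X$, and $\partial g$ for the convex subdifferential. For $\lambda>0$, $\operatorname{prox}_{\lambda g}(v)$ is the minimizer of $g+\|\cdot-v\|^2/(2\lambda)$. "Almost surely" is abbreviated a.s.

**Lemma 1** (see [17]). *Let $g$ be proper, convex and lower semicontinuous. Then $p=\operatorname{prox}_{\lambda g}(v)$ if and only if $(v-p)/\lambda\in\partial g(p)$, that is,*

$$g(p)-g(y)\le\lambda^{-1}\langle p-v,y-p\rangle\qquad\forall y\in\operatorname{dom}g.$$

**Lemma 2** ([18, Section 12.1]). *If $\{s_k\}$ are real martingale differences with $\sum_k\mathbb E[s_k^2]<\infty$, then $\sum_ks_k$ converges a.s.*

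## 3. Algorithm

### 3.1. Assumptions

Iteration $k$ draws a batch $\xi_k=(\xi_k^1,\dots,\xi_k^{N_k})$, and we write

$$T(x,\xi_k):=\frac1{N_k}\sum_{j=1}^{N_k}T(x,\xi_k^j),\qquad F_k:=T(x_k,\xi_k),\qquad\varepsilon_k:=F_k-T(x_k).$$

We index the filtration so that $\mathcal F_{k-1}=\sigma(x_0,x_1,\xi_1,\dots,\xi_{k-1})$ is the information available before this draw. Thus $x_k$ is $\mathcal F_{k-1}$-measurable. The assumptions of [11] are the following.

**(A1)** The map $T:X\times\Xi\to\mathbb R^n$ is measurable, and $T(x,\xi)$ is integrable for each $x$. For almost every $\xi$, $T(\cdot,\xi)$ is $\mathcal L(\xi)$-Lipschitz, where $\mathcal L$ is measurable and $1\le\mathcal L(\xi)<\infty$. The mean operator $T$ is monotone: $\langle T(x)-T(y),x-y\rangle\ge0$ on $X$.

**(A2)** The function $g$ is proper, convex and lower semicontinuous, and $X\cap\operatorname{dom}g\neq\emptyset$.

**(A3)** The solution set $\Gamma$ of (1.1) is nonempty.

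**(A4)** The samples in $\xi_k$ are i.i.d. copies of $\xi$, independent of $\mathcal F_{k-1}$.

**(A5)** We have $\mathbb E[\varepsilon_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|\varepsilon_k\|^2\mid\mathcal F_{k-1}]\le\sigma^2/N_k$ for a constant $\sigma$, and $\sum_k1/N_k<\infty$.

**Remark 1.** We replace $g$ by $g+\delta_X$, so that $\operatorname{dom}g\subset X$. This does not change $\Gamma$. Nor does it change any proximal point that already lies in $X$, as the iterates must for the oracle to be defined.

### 3.2. The algorithm for solving (1.1)

**Algorithm 1** (SiPPA [11]). Choose $x_0=z_0\in X$, $x_1\in X$, $\lambda_0>0$ and $r\in(1,2)$, and put $\theta=(1+\sqrt{1+4r})/(2r)$. Choose $0<a_1<a_0<\theta/2$ and $\beta_k\ge0$ with $\sum_k\beta_k<\infty$. For $k\ge1$, draw $\xi_k$, let $\Delta_k=\|T(x_k,\xi_k)-T(x_{k-1},\xi_k)\|$, and set

$$\lambda_k=\begin{cases}a_1\|x_k-x_{k-1}\|/\Delta_k,&\text{if }\lambda_{k-1}\Delta_k>a_0\|x_k-x_{k-1}\|,\\(1+\beta_{k-1})\lambda_{k-1},&\text{otherwise,}\end{cases}$$

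$$z_k=\frac{(\theta-1)x_k+z_{k-1}}{\theta},\qquad x_{k+1}=\operatorname{prox}_{\lambda_kg}(z_k-\lambda_kF_k).$$

We call iteration $k$ a *cut* if the first case occurs. Note that $\theta>1$ and $\theta+1=r\theta^2$. The constants $\sigma_0,\sigma_1\in(a_0,\theta/2)$ of [11] do not enter the iteration and are not needed.

## 4. Convergence analysis

Throughout this section,

$$d_k:=x_k-x_{k-1},\qquad w_k:=x_k-z_k,\qquad R_k:=1+\max_{j\le k}\|x_j\|,$$

and $e_k:=\|T(x_{k-1},\xi_k)-F_{k-1}\|$ for $k\ge2$. We also put

$$V(x):=\mathbb E\|T(x,\xi)-T(x)\|^2,\qquad S:=\{x\in X:V(x)\le\sigma^2\}.$$

### 4.1. Almost sure convergence

Assumptions (A1)–(A5) are in force in the next three lemmas. We begin with the stepsizes.

**Lemma 3.** *We have $\lambda_k\le\bar\lambda:=\lambda_0\prod_{j\ge0}(1+\beta_j)<\infty$. On any path with $\lambda_k\not\to0$, there is $K\ge2$ such that*

$$\lambda_{k-1}\le\lambda_k\le r\lambda_{k-1},\qquad\|F_k-F_{k-1}\|\le\frac{a_0}{\lambda_{k-1}}\|d_k\|+e_k\qquad(k\ge K).\tag{4.1}$$

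*If $\mathbb E[\mathcal L(\xi)^2]<\infty$, then $\inf_k\lambda_k>0$ a.s.*

*Proof.* A cut multiplies the stepsize by less than $a_1/a_0<1$, so $\lambda_k\le\bar\lambda(a_1/a_0)^\nu$ after $\nu$ cuts. If $\lambda_k\not\to0$, there are therefore only finitely many cuts. Then (4.1) follows from $\beta_k\to0$ and $\|F_k-F_{k-1}\|\le\Delta_k+e_k$.

For the last claim, let $L_k=N_k^{-1}\sum_j\mathcal L(\xi_k^j)$. Since

$$\mathbb E\sum_k(L_k-\mathbb E\mathcal L)^2=\operatorname{Var}(\mathcal L)\sum_kN_k^{-1}<\infty,$$

we have $\sup_kL_k<\infty$ a.s. A cut gives $\lambda_k\ge a_1/L_k$, and no other iteration decreases the stepsize. ∎

The next lemma contains everything we need about the noise. It does not involve the stepsizes.

**Lemma 4.** *There is an event $\Omega_0$ of probability one on which*

*(i) $x_k\in S$ for all $k\ge1$, and $\sum_{k\ge2}(\|\varepsilon_k\|^2+e_k^2)<\infty$;*

*(ii) $\sum_kR_k^{-1}\langle\varepsilon_k,x_k-y\rangle$ converges for every $y\in\mathbb R^n$.*

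*Proof.* By (A4), every $\mathcal F_{k-1}$-measurable point $u\in X$ satisfies

$$\mathbb E[\|T(u,\xi_k)-T(u)\|^2\mid\mathcal F_{k-1}]=V(u)/N_k.$$

Taking $u=x_k$ and using (A5) gives $x_k\in S$ a.s. Taking $u=x_{k-1}$ then gives $\mathbb E[e_k^2]\le2\sigma^2(N_k^{-1}+N_{k-1}^{-1})$. So the series in (i) has finite expectation.

For fixed $y$, the terms in (ii) are martingale differences with second moments at most $(1+\|y\|)^2\sigma^2/N_k$, so Lemma 2 applies. The terms are affine in $y$. Hence convergence at $n+1$ affinely independent points implies convergence at every $y$. ∎

The last lemma is immediate when $\mathbb E\mathcal L<\infty$, since $T$ is then Lipschitz. Its proof is needed only to keep Theorem 1(i) free of moment conditions.

**Lemma 5.** *If $y_i\in S$ and $y_i\to y$, then $T(y_i)\to T(y)$.*

*Proof.* For large $M$, let $A=\{\mathcal L(\xi)\le M\}$. The map $T_M(x):=\mathbb E[T(x,\xi)\mid A]$ is $M$-Lipschitz, and

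$$\mathbb P(A)\,(T_M(x)-T(x))=-\mathbb E[(T(x,\xi)-T(x))\mathbf 1_{A^c}].$$

As $M\to\infty$, the right side tends to zero at $y$ by dominated convergence, and uniformly on $S$ by the Cauchy–Schwarz inequality. Thus $T$ is a uniform limit of continuous maps on $S\cup\{y\}$. ∎

**Theorem 1.** *Suppose that (A1)–(A5) hold, and let $\{x_k\}$ be generated by Algorithm 1.*

*(i) Almost surely, either $\lambda_k\to0$ or $\{x_k\}$ converges to a point of $\Gamma$.*

*(ii) If $\mathbb E[\mathcal L(\xi)^2]<\infty$, then $\{x_k\}$ converges a.s. to a point of $\Gamma$.*

*Proof.* By Lemma 3, (ii) follows from (i). Fix a path in $\Omega_0$ with $\lambda_k\not\to0$, and take $K$ as in (4.1). The rest of the proof is deterministic. For any $x^*\in\Gamma$, put

$$\Psi_k:=\frac{\theta}{\lambda_{k-1}}\left(\frac{\|z_k-x^*\|^2}{\theta-1}+\frac{\|d_k\|^2}{2}\right),\qquad c:=\frac{\theta/2-a_0}{\bar\lambda}>0.$$

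**Step 1: The energy inequality.** The definition of $z_{k+1}$ gives $x_{k+1}-z_k=\theta w_{k+1}$. Hence Lemma 1 reads

$$g(x_{k+1})-g(y)\le\Big\langle F_k+\frac{\theta}{\lambda_k}w_{k+1},\,y-x_{k+1}\Big\rangle\qquad\forall y\in\operatorname{dom}g.\tag{4.2}$$

Let $k\ge K$. Add (4.2) with $y=x^*$, (4.2) at index $k-1$ with $y=x_{k+1}$, and the solution inequality $g(x^*)-g(x_k)\le\langle T(x^*),x_k-x^*\rangle$. The values of $g$ cancel, leaving

$$\langle F_k-T(x^*),x_k-x^*\rangle\le\frac{\theta}{\lambda_k}\langle w_{k+1},x^*-x_{k+1}\rangle+\frac{\theta}{\lambda_{k-1}}\langle w_k,d_{k+1}\rangle+\langle F_{k-1}-F_k,d_{k+1}\rangle.\tag{4.3}$$

For the three products on the right we have

$$\begin{aligned}
2\langle w_{k+1},x^*-x_{k+1}\rangle&=\frac{\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2}{\theta-1}-(\theta+1)\|w_{k+1}\|^2,\\
2\langle w_k,d_{k+1}\rangle&=\theta^2\|w_{k+1}\|^2-\|w_k\|^2-\|d_{k+1}\|^2,\\
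2\langle F_{k-1}-F_k,d_{k+1}\rangle&\le\frac{\theta}{2\lambda_{k-1}}\big(\|d_k\|^2+\|d_{k+1}\|^2\big)-c\|d_k\|^2+\frac{e_k^2}{c}.
\end{aligned}$$

The first line follows by substituting $z_k=x_{k+1}-\theta w_{k+1}$ and $z_{k+1}=x_{k+1}-w_{k+1}$. The second follows by squaring $w_k+d_{k+1}=\theta w_{k+1}$. The third follows from (4.1), Young's inequality, and $a_0/\lambda_{k-1}+c\le\theta/(2\lambda_{k-1})$.

Insert these into twice (4.3). The coefficient of $\|w_{k+1}\|^2$ is $\theta^3(1/\lambda_{k-1}-r/\lambda_k)\le0$, and that of $\|w_k\|^2$ is $-\theta/\lambda_{k-1}\le-c$. Since $1/\lambda_k\le1/\lambda_{k-1}$, we obtain

$$\Psi_{k+1}+c\big(\|w_k\|^2+\|d_k\|^2\big)+2\langle F_k-T(x^*),x_k-x^*\rangle\le\Psi_k+\frac{e_k^2}{c}.\tag{4.4}$$

**Step 2: Summation by parts.** By monotonicity, the inner product in (4.4) is at least $R_ks_k$, where $s_k:=R_k^{-1}\langle\varepsilon_k,x_k-x^*\rangle$. In the identity

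$$\sum_{k=m}^lR_ks_k=R_m\sum_{k=m}^ls_k+\sum_{j=m+1}^l(R_j-R_{j-1})\sum_{k=j}^ls_k,$$

the weights on the right are nonnegative and add up to $R_l\ge1$. Summing (4.4) therefore gives

$$\Psi_{l+1}+c\sum_{k=m}^l\big(\|w_k\|^2+\|d_k\|^2\big)\le\Psi_m+\eta_mR_l\qquad(l\ge m\ge K),\tag{4.5}$$

where, by Lemma 4,

$$\eta_m:=\frac1c\sum_{k\ge m}e_k^2+2\sup_{j'\ge j\ge m}\Big|\sum_{k=j}^{j'}s_k\Big|\longrightarrow0.$$

**Step 3: Convergence.** With $m=K$, (4.5) gives $\|z_{l+1}\|=O(\sqrt{R_l})$. Since $x_l=(\theta z_l-z_{l-1})/(\theta-1)$ and $R_l$ is nondecreasing, it follows that $R_l=O(\sqrt{R_l})$. So $R:=\sup_lR_l$ is finite, and (4.5) yields $w_k\to0$ and $d_k\to0$.

Choose a convergent subsequence $x_{k_i}\to\bar x$. Then $x_{k_i+1}\to\bar x$, and $F_{k_i}\to T(\bar x)$ by Lemmas 4(i) and 5. Also $w_{k+1}/\lambda_k\to0$, because the stepsizes are eventually nondecreasing. Passing to the limit in (4.2), using lower semicontinuity of $g$, shows that $\bar x\in\Gamma$.

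We may therefore take $x^*=\bar x$ in (4.5). For this choice $\Psi_{k_i}\to0$, and so

$$\limsup_{l\to\infty}\Psi_l\le\Psi_{k_i}+\eta_{k_i}R\longrightarrow0\qquad(i\to\infty).$$

As $\lambda_k\le\bar\lambda$, this gives $z_k\to\bar x$, and hence $x_k=z_k+w_k\to\bar x$. ∎

**Remark 2.** Because the stepsize sits in the denominator of $\Psi_k$, it never multiplies $\langle\varepsilon_k,x_k-x^*\rangle$. Because no expectation of (4.4) is taken, $K$ may depend on the whole path. Because $\Omega_0$ does not depend on $x^*$, the single estimate (4.5) gives boundedness, vanishing residuals and convergence. Neither the Robbins–Siegmund lemma nor an Opial or quasi-Fejér theorem is used.

In [11], the noise is estimated by Young's inequality. This produces a positive multiple of $\|x_{k+1}-x^*\|^2$ in [11, (4.17)], which is dropped in [11, (4.20)]. Step 2 creates no such term.

### 4.2. Rate of convergence

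**Theorem 2.** *Suppose that (A1)–(A5) hold, $\mathbb E[\mathcal L(\xi)^2]<\infty$, and $N_k\ge q^k$ for some $q>1$. Suppose also that $\langle T(x)-T(y),x-y\rangle\ge\gamma\|x-y\|^2$ on $\operatorname{dom}g$ for some $\gamma>0$, and let $x^*$ be the solution. Then a.s. there are $C>0$ and $\rho\in(0,1)$, possibly depending on the path, such that $\|x_k-x^*\|\le C\rho^k$ for all $k$.*

*Proof.* Fix $q_1\in(1,q)$. By (A5) and the proof of Lemma 4, the series $\sum_kq_1^k(\|\varepsilon_k\|^2+e_k^2)$ has finite expectation. So $\|\varepsilon_k\|^2+e_k^2=O(q_1^{-k})$ a.s. Strong monotonicity and Young's inequality give

$$2\langle F_k-T(x^*),x_k-x^*\rangle\ge\gamma\|x_k-x^*\|^2-\|\varepsilon_k\|^2/\gamma.$$

Since $z_k-x^*=(x_k-x^*)-w_k$ and $\inf_k\lambda_k>0$ a.s., there is $\kappa\in(0,1)$ such that

$$c\big(\|w_k\|^2+\|d_k\|^2\big)+\gamma\|x_k-x^*\|^2\ge\kappa\Psi_k.$$

Thus (4.4) yields $\Psi_{k+1}\le(1-\kappa)\Psi_k+O(q_1^{-k})$ for $k\ge K$, and $\Psi_k$ decays geometrically. Hence $z_k\to x^*$ $R$-linearly, and so does $x_k=(\theta z_k-z_{k-1})/(\theta-1)$. ∎

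## 5. Examples and illustrations

### 5.1. Some condition on the Lipschitz modulus is necessary

**Example 1.** *For every $\delta\in(0,1)$ there is an instance of (A1)–(A5) and Algorithm 1 in which, with probability at least $1-\delta$, $\{x_k\}$ converges to a point outside $\Gamma$. It has $n=1$, $|T(x,\xi)|\le1$, mean operator $T\equiv0$, and polynomial batch sizes.*

The idea is to force a cut at every iteration, while kinks of $g$ hold the iterates on the sequence $t_k:=6^{-k}$.

**The function $g$.** Let $X=[-1,1]$. Let $g$ be $+\infty$ off $X$ and continuous on $X$, with slope $40$ on $(-1,0)$, slope $40+1/k$ on $(t_{k+1},t_k)$ for $k\ge1$, and slope $43$ on $(t_1,1)$. Then $g$ is convex, its only minimizer is $-1$, and

$$\partial g(t_{k+1})=I_k:=\Big[40+\frac1{k+1},\,40+\frac1k\Big]\qquad(k\ge1).$$

Let $p_k$ be the midpoint of $I_k$. The half-length of $I_k$ is at least $1/(4k^2)$.

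**The parameters.** Take $r=10/9$, so that $\theta=3/2$. Let $x_0=t_0$, $x_1=t_1$ and $a_0=9a_1/8$, with $a_1$ chosen below, and take any admissible $\{\beta_k\}$. As long as $x_j=t_j$ for $j\le k$, induction gives $z_k=\frac{10}9(\frac23)^k-\frac19 6^{-k}$, and so

$$z_k-t_{k+1}=u_k:=\frac{10}{9}\Big(\frac23\Big)^k\big(1-4^{-k-1}\big).$$

For $k\ge1$ we have $(2/3)^k\le u_k\le\frac56u_{k-1}$. Put $v_0=42$ and $\lambda_0=u_0/v_0$. (Since $\partial g(t_1)=[41,43]$, the point $x_1$ is also the result of a proximal step from $z_0$ with any oracle value in $[-1,1]$.)

**The oracle.** Fix an integer $M\ge2$ and let $N_k=Mk^8$. Let $\xi$ be integer valued, with

$$\mathbb P(\xi=j)=\pi_j:=\frac1{4j^2},\qquad\mathbb P(\xi=-j)=\pi_{-j}:=\frac1{M^2j^{10}}\qquad(j\ge1),$$

and the remaining mass at $0$. Let $\phi_j$ equal $0$ for $x\le t_j$, equal $1$ for $x\ge t_{j-1}$, and be affine in between. Define $T(x,0)=0$ and

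$$T(x,\pm j)=\pm\frac{b_j}{\pi_{\pm j}}\phi_j(x),\qquad b_j:=\frac{a_1(t_{j-1}-t_j)p_j}{u_j}\le205\,a_14^{-j}.$$

Given $M$, choose $a_1$ so small that $a_0<3/4$ and $|T(x,\xi)|\le1$ everywhere. Every sample is Lipschitz and the mean operator is zero. Thus (A1)–(A5) hold with $\sigma=1$, and $\Gamma=\{-1\}$.

**The good event.** For $k\ge1$, let $f_k$ be the fraction of samples in $\xi_k$ that equal $k$, and put $v_k:=p_kf_k/\pi_k$. Let $G_k$ be the event that no sample in $\xi_k$ equals $-k$ and that

$$|v_k-p_k|\le\frac1{8k^2},\qquad|T(t_k,\xi_k)|\le\frac1{8k^2}.$$

On $G_k$, both $v_k$ and $v_k-T(t_k,\xi_k)$ lie in $I_k$. The union bound and Chebyshev's inequality give

$$\mathbb P(G_k^c)\le N_k\pi_{-k}+\frac{64k^4}{N_k}\Big(\frac{41^2}{\pi_k}+1\Big)\le\frac{C_0}{Mk^2},$$

where $C_0$ is an absolute constant. For large $M$, the event $G=\bigcap_kG_k$ therefore has probability at least $1-\delta$.

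**The trajectory.** We show by induction that $x_k=t_k$ and $\lambda_{k-1}=u_{k-1}/v_{k-1}$ on $G$. This holds for $k=1$. Suppose it holds up to $k$. Only $\phi_k$ takes different values at $t_k$ and $t_{k-1}$, so $\Delta_k=b_kf_k/\pi_k$. Hence

$$\frac{a_1|x_k-x_{k-1}|}{\Delta_k}=\frac{u_k}{v_k}\le\frac56\cdot\frac{42}{40}\,\lambda_{k-1}=\frac78\lambda_{k-1}<\frac{a_1}{a_0}\lambda_{k-1}.$$

So iteration $k$ is a cut, and $\lambda_k=u_k/v_k$. Consequently,

$$\frac{z_k-\lambda_kF_k-t_{k+1}}{\lambda_k}=v_k-T(t_k,\xi_k)\in\partial g(t_{k+1}),$$

and Lemma 1 gives $x_{k+1}=t_{k+1}$. Therefore $x_k\to0\notin\Gamma$ on $G$. ∎

### 5.2. Polynomial batches need not give a linear rate

**Example 2.** Take $X=\mathbb R$, $g=0$, $N_k=k^2$ and $T(x,\xi)=x+\xi$, with $\xi$ standard normal. Then (A1)–(A5) hold with $\mathcal L\equiv1$, the mean operator is strongly monotone, $\Gamma=\{0\}$, and $\lambda_k\ge\min\{\lambda_0,a_1\}$.

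On any path where $x_k\to0$ $R$-linearly, the same is true of $z_k$, and hence of $\varepsilon_k=(z_k-x_{k+1})/\lambda_k-x_k$. In particular, $k\varepsilon_k\to0$. But the variables $k\varepsilon_k$ are independent standard normals, so this event has probability zero.

## 6. Conclusions

Under the assumptions of [11], SiPPA converges to a solution on almost every path on which its stepsizes do not tend to zero. It therefore converges almost surely when the Lipschitz modulus is square integrable. Once the noise has been controlled without reference to the stepsizes, the proof reduces to the deterministic estimate (4.5).

Example 1 shows that measurability of the modulus alone is not enough. We have not determined whether $\mathbb E[\mathcal L(\xi)]<\infty$ suffices.

## References

1. H. Jiang, H. Xu, Stochastic approximation approaches to the stochastic variational inequality problem, *IEEE Trans. Autom. Control*, **53** (2008), 1462–1475.
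2. A. N. Iusem, A. Jofré, R. I. Oliveira, P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities, *SIAM J. Optim.*, **27** (2017), 686–724.
3. A. N. Iusem, A. Jofré, R. I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, *SIAM J. Optim.*, **29** (2019), 175–206.
4. R. I. Boţ, P. Mertikopoulos, M. Staudigl, P. T. Vuong, Forward-backward-forward methods with variance reduction for stochastic variational inequalities, arXiv:1902.03355, 2019.
5. Y. Malitsky, Golden ratio algorithms for variational inequalities, *Math. Program.*, **184** (2020), 383–410.
6. A. Alacaoglu, A. Böhm, Y. Malitsky, Beyond the golden ratio for variational inequality algorithms, *J. Mach. Learn. Res.*, **24** (2023), no. 172, 1–33.
7. S. Soe, M. K. Tam, V. Vetrivel, GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes, arXiv:2610.34975, 2026.
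8. Z. P. Yang, G. H. Lin, Variance-based single-call proximal extragradient algorithms for stochastic mixed variational inequalities, *J. Optim. Theory Appl.*, **190** (2021), 393–427.
9. P. T. Hoai, N. T. Vinh, N. P. H. Chung, A novel stepsize for gradient descent method, *Oper. Res. Lett.*, **53** (2024), 107072.
10. P. T. Hoai, A new proximal gradient algorithm for solving mixed variational inequality problems with a novel explicit stepsize and applications, preprint, *Optimization Online*, 2024.
11. M. Dilshad, I. Al-Dayel, F. O. Nwawuru, P. Agarwal, A single-projection proximal algorithm for stochastic mixed variational inequalities with applications to breast cancer screening, *AIMS Math.*, **11** (2026), 10533–10565.
12. H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing methods in statistics*, New York: Academic Press, 1971, 233–257.
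13. P. L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.*, **25** (2015), 1221–1248.
14. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, *Proceedings of the 20th International Conference on Machine Learning*, 2003, 928–936.
15. H. J. Kushner, D. S. Clark, *Stochastic approximation methods for constrained and unconstrained systems*, New York: Springer, 1978.
16. J. N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, *Mach. Learn.*, **16** (1994), 185–202.
17. H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Cham: Springer, 2017.
18. D. Williams, *Probability with martingales*, Cambridge: Cambridge University Press, 1991.
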